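# The Cancellation of Coordinatewise Unbiased Score Errors in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A score network repeats its error every time it is queried, and the standard guarantees for arbitrary data require this error to be $o(d^{-1/2})$ per coordinate. We show that a few independent networks can cancel much larger errors, provided these are unbiased coordinate by coordinate. Suppose that $N$ independent models have mean-zero errors that are independent across the $d$ output coordinates and have accumulated size at most $\delta$ in each coordinate. The error laws may be unknown and arbitrarily correlated across inputs and noise levels. We construct a stochastic sampler whose output law, averaged over the draw of the models, is within total variation $\sqrt d\,(125\delta/\sqrt{N+1})^{N+1}$ of that of the exact-score sampler, for every data distribution and time grid. For $\delta\le\sqrt{N+1}$, a lower bound of the same form, with smaller constants, holds for all algorithms. At fixed $\delta$ and small fixed accuracy, the minimax number of models is therefore $(1+o(1))\log d/\log\log d$, whereas averaging the models requires $\Omega(\sqrt d)$ of them. We also treat conditionally centered coordinates, and the accuracy of individual statistics for one fixed set of models.

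## 1. Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a process that gradually adds Gaussian noise. Every reverse step needs the score $\nabla\log p_t$ of a noised data distribution, and in practice a learned approximation is used. A sampler calls this approximation many times, so its errors can build up.

He et al. (2026) isolate this effect by comparing the sampler with a baseline that has the same discretization and the exact score. They bound the Wasserstein distance between the two by a sum of stepwise errors, weighted by gains that depend on the curvature of $\log p_t$. One of their motivations is the design of more robust samplers. For unrestricted data, the standard tool is Girsanov's theorem (Chen et al., 2023; Benton et al., 2024). If each coordinate of the error has accumulated size $\delta$, it gives total variation of order $\sqrt d\,\delta$. The dependence on the horizon can sometimes be improved, but worst-case errors cannot in general be removed, since one estimated score may fit two distant distributions (Giapitzakis et al., 2026; Wang & Zhang, 2026).

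Random errors leave more room. When the error is redrawn at every step, it averages out as the grid is refined (Das et al., 2023; Arsenyan et al., 2025; Vardanyan & Dalalyan, 2026). Its variance can be subtracted from the injected noise (Ahn et al., 2012; He et al., 2023). Fresh unbiased estimates can also drive Bernoulli factories and rejection samplers (Nacu & Peres, 2005; Chen et al., 2026). However, the error caused by a random initialization or by rounded weights is *frozen*. It is drawn once, and the trajectory becomes correlated with it. The usual remedy is to average $N$ independent models, which reduces $\delta$ only by a factor $\sqrt N$.

We ask how much of the accumulated error can be removed by the best use of $N$ frozen models. For coordinatewise unbiased errors, the answer is that each additional model cancels one more order in $\delta$. Our contributions are the following.

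- We introduce a sampler that evaluates $N$ independent models once per step and knows nothing about their error laws. For centered errors with independent coordinates, its distance to the baseline is at most $\sqrt d\,(125\delta/\sqrt{N+1})^{N+1}$, where the output law includes the randomness of the models. No curvature, Lipschitz or support condition is needed. If each coordinate is only centered given the previous ones, $\sqrt d$ is replaced by $d$.

- We prove a lower bound of the same form for every algorithm, already on Gaussian data. In the independent case, $N$ models tolerate exactly the errors $\delta=o(d^{-1/(2N+2)})$. Constant $\delta$ requires $(1+o(1))\log d/\log\log d$ models, against $\Omega(\sqrt d)$ for averaging.

- For a fixed set of $N\gtrsim\delta^2+\log d$ models with independent coordinates, a variant of the sampler gets each fixed statistic of unit variance right up to an expected error $O(\delta/\sqrt N)$.

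The method is to estimate the likelihood of a whole trajectory, one coordinate at a time, by the polar form of a Taylor polynomial, and then to sample from this estimate. Unbiased estimation of approximating polynomials, and the dual moment-matching lower bounds, are classical (Lepski et al., 1999; Cai & Low, 2011). Lou et al. (2024) use signed kernels to convert one noise model into another. The usual obstacle is that unbiased density estimates can be negative (Jacob & Thiery, 2015). We control the sign with Hörmander's (1954) Hilbert-space version of Grace's theorem on the zeros of polynomials. We handle the dependence between the trajectory and the errors with the mixture martingale of Abbasi-Yadkori et al. (2011).

## 2. Preliminaries

This section fixes the sampler and rewrites it in the variables used later.

**Forward Process** Let $p_0$ be a distribution on $\mathbb R^d$, let $X_0\sim p_0$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X_0$. We write $p_t$ for the law of $\mathrm e^{-t}X_0+\sqrt{1-\mathrm e^{-2t}}Z$ in the variance-preserving (VP) case, and of $X_0+\sqrt{2t}\,Z$ in the variance-exploding (VE) case. The score is $s(x,t)=\nabla\log p_t(x)$.

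**Reverse Process** Fix a grid $T=\tau_0>\dots>\tau_K\ge0$ with steps $h_k=\tau_k-\tau_{k+1}$. The baseline sampler is

$$y_{k+1}=\alpha_ky_k+\beta_k\,s(y_k,\tau_k)+\sigma_kz_k,\qquad z_k\sim\mathcal N(0,I_d). \tag{1}$$

For the exponential integrator (Zhang & Chen, 2023),

$$(\alpha_k,\beta_k,\sigma_k)=\begin{cases}\big(\mathrm e^{h_k},\,2(\mathrm e^{h_k}-1),\,\sqrt{\mathrm e^{2h_k}-1}\big),&\text{VP, with }y_0\sim\mathcal N(0,I_d),\\ \big(1,\,2h_k,\,\sqrt{2h_k}\big),&\text{VE, with }y_0\sim\mathcal N(0,2TI_d).\end{cases}$$

Put $\rho_k=\beta_k/\sigma_k$. In both cases $\rho_k^2\le2h_k$.

**Score Estimation** We are given $N$ models $s^1,\dots,s^N$ with errors $e^j=s^j-s$. They are drawn before sampling starts and never change. Throughout, $n:=N+1$.

**Sampling Methods** We describe a sampler by its normalized increments $w_k=(y_{k+1}-\alpha_ky_k)/\sigma_k$. The history $\omega_k=(y_0,w_0,\dots,w_{k-1})$ determines $y_0,\dots,y_k$. Under (1),

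$$w_k\mid\omega_k\sim\mathcal N(\mu_k,I_d),\qquad \mu_k:=\rho_k\,s(y_k,\tau_k).$$

Let $P$ be the law of the baseline path $\omega_K$, and $p_K^{(0)}$ the law of its endpoint. Path densities are taken with respect to the law of $y_0$ times Lebesgue measure.

For a sampler that uses the models, $\bar Q$ denotes the path law *including the randomness of the models*. A bound on the total variation (TV) or $\chi^2$ divergence between $\bar Q$ and $P$ also holds for the endpoints. As in He et al. (2026), we do not study the distance from $p_K^{(0)}$ to $p_0$.

## 3. Main Results

We begin with the assumption on the errors.

**Assumption 3.1** (Coordinatewise unbiased errors). There are independent seeds $\zeta_i^j$, for $i\le d$ and $j\le N$, such that the coordinate $e_i^j(x,t)$ is a measurable function of $(x,t)$ and $\zeta_1^j,\dots,\zeta_i^j$. Let $\mathbb E_i$ average over $\zeta_i^1,\dots,\zeta_i^N$ with the other seeds fixed. For some $\delta>0$ and all $i,j$:

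(i) $\mathbb E_i\,e_i^j(x,t)=0$ for every $(x,t)$.

(ii) For every fixed sequence $x_0,\dots,x_{K-1}\in\mathbb R^d$,

$$\mathbb E_i\exp\Big(\frac n{\delta^2}\sum_{k<K}\rho_k^2\,e_i^j(x_k,\tau_k)^2\Big)\le\exp(n).$$

The errors have *independent coordinates* if $e_i^j$ uses only the seed $\zeta_i^j$. They are *$\delta$-bounded* if the sum in (ii) never exceeds $\delta^2$. Bounded errors satisfy (ii) for every $N$.

A time-resolved bound $|e_i^j(x,t)|\le\delta_t$ gives $\delta$-bounded errors with

$$\delta^2=\sum_k2h_k\,\delta_{\tau_k}^2 .$$

For example, in the VE case a noise-prediction error of at most $\eta$ per coordinate gives $\delta^2\le\eta^2\big(1+\log(T/\tau_{K-1})\big)$. Unbounded errors are also allowed. If $\mathbb E_i\exp(e_i^j(x,t)^2/\delta_t^2)\le\mathrm e$ for all $(x,t)$, Jensen's inequality gives (ii) with $\delta^2=n\sum_k2h_k\delta_{\tau_k}^2$.

Centered errors with independent coordinates arise when the read-out weights of any network are stochastically rounded or perturbed by independent centered noise. They also describe the fluctuation, around its mean, of an infinitely wide network trained from a random initialization (Lee et al., 2019). We do not claim that the entire error of a trained network has this form.

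Our sampler is built from the following objects.

**Definition 3.2** (Polar form). For a smooth function $\varphi$ and a base point $b$, let

$$\mathcal B_b[\varphi](x^1,\dots,x^N):=\sum_{J\subseteq[N]}\frac{(N-|J|)!}{N!}\,D^{|J|}\varphi(b)\big[x^j-b:\ j\in J\big]. \tag{2}$$

For fixed $b$, this expression is symmetric and is affine in each $x^j$. On the diagonal $x^1=\dots=x^N$ it equals the Taylor polynomial $T_b\varphi$ of degree $N$.

**Definition 3.3** (Polarized likelihood). For a coordinate $i$ and a history $\omega_k$, define the vectors of $\mathbb R^k$

$$\mathbf w=(w_{l,i})_{l<k},\qquad \mathbf x^j=\big(\rho_l\,s_i^j(y_l,\tau_l)\big)_{l<k},\qquad\bar{\mathbf x}=\frac1N\sum_j\mathbf x^j .$$

With $\varphi_{\mathbf w}(\mathbf x)=(2\pi)^{-k/2}\exp(-|\mathbf w-\mathbf x|^2/2)$, set

$$F_{k,i}:=\mathcal B_{\bar{\mathbf x}}[\varphi_{\mathbf w}](\mathbf x^1,\dots,\mathbf x^N),\qquad F_{0,i}:=1 .$$

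Thus $F_{k,i}$ estimates the factor that coordinate $i$ contributes to the baseline density. These estimates are consistent in time.

**Lemma 3.4** (Likelihood recursion). *Given the models and $\omega_k$, the quantity $F_{k+1,i}$ depends on $w_k$ only through $w_{k,i}$, and*

$$\int F_{k+1,i}\,dw_{k,i}=F_{k,i}.$$

Table 1 summarizes our bounds. Section 3.1 shows the mechanism for Gaussian errors, Section 3.2 gives the main theorem, and Section 3.3 proves that it is optimal. Section 3.4 treats a fixed set of models. All proofs are in Appendix A.

*Table 1.* TV distance to the baseline, with $\kappa=(125\delta/\sqrt n)^n$. Lower bounds are worst-case, capped at a constant, and require $\delta\le\sqrt n$.

| Errors | Sampler | Distance |
|---|---|---|
| $\delta$-bounded, otherwise arbitrary | Usual, one model | $\le\sqrt d\,\delta/2$ (Girsanov) |
| Gaussian, known covariance $\prec I$ | Compensated, one model | $0$ (Thm. 3.5) |
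| Assumption 3.1 | Polarized | $\le d\kappa$ (Thm. 3.7) |
| Assumption 3.1, independent coordinates | Polarized | $\le\sqrt d\,\kappa$ (Thm. 3.7) |
| Same | Any algorithm | $\gtrsim\sqrt d\,\big(\delta/(16\sqrt n)\big)^n$ (Thm. 3.10) |
| Same | Average of the models | $\gtrsim\sqrt d\,\delta^2/N$ (Thm. 3.10) |

### 3.1. Gaussian Errors with Known Covariance

Let $N=1$ and let $e$ be a measurable centered Gaussian field. For a fixed path $\omega$, let $\mathcal C(\omega)$ be the $Kd\times Kd$ covariance matrix of $(\rho_ke(y_k,\tau_k))_{k<K}$.

**Theorem 3.5.** *Suppose that $\mathcal C$ is known and $\mathcal C(\omega)\prec I$ for every $\omega$. Run (1) with the erroneous score, but draw $z_k$ from its conditional law given $z_0,\dots,z_{k-1}$ under $\mathcal N(0,I-\mathcal C(\omega))$. This law involves only the points visited so far, and $\bar Q=P$.*

If the coordinates are independent with variances at most $\delta_t^2$, the condition holds whenever $\sum_k2h_k\delta_{\tau_k}^2<1$, in any dimension.

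Theorem 3.5 extends variance subtraction to frozen errors. Its proof contains the principle that we use below. The errors met by a random trajectory are not centered, but the density of $\bar Q$ is computed at a *fixed* path, and there they are.

### 3.2. General Errors

When the error law is unknown, we sample from the polarized likelihood.

**Definition 3.6** (Polarized sampler). Draw $y_0$ as in (1). At step $k$, evaluate the $N$ models at $(y_k,\tau_k)$. Independently for each $i$, draw $w_{k,i}$ with density proportional to the positive part $F_{k+1,i}^+$. Set $y_{k+1}=\alpha_ky_k+\sigma_kw_k$.

By Lemma 3.4 and induction, $F_{k,i}>0$ almost surely, so every step is well defined. The sampler does not use $\delta$.

**Theorem 3.7** (Cancellation to order $N+1$). *Let the data distribution and the grid be arbitrary. Suppose that Assumption 3.1 holds with $125\delta\le\sqrt n$, and put*

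$$\kappa:=\Big(\frac{125\,\delta}{\sqrt{N+1}}\Big)^{N+1}.$$

*(a) If the coordinates are independent, the polarized sampler satisfies*

$$\chi^2(\bar Q\,\|\,P)\le(1+\kappa^2)^d-1,\qquad \mathrm{TV}(\bar Q,P)\le\sqrt d\,\kappa .$$

*(b) Without independence, $\mathrm{TV}(\bar Q,P)\le d\kappa/2$.*

If $125\delta>\sqrt n$, then $\kappa>1$ and the bounds $\sqrt d\,\kappa$ and $d\kappa$ are trivial. For $\delta$-bounded errors, $N=O(\delta^2+\log(d/\epsilon))$ models give accuracy $\epsilon\le1/2$ in either case, however many steps are taken. We have not optimized the constant.

*Remark* 3.8 (Implementation). Let $\mathbf d^j=\mathbf x^j-\bar{\mathbf x}$. The sampler only needs the running sums $A_j=\mathbf d^j\cdot(\mathbf w-\bar{\mathbf x})$ and $V_{jl}=\mathbf d^j\cdot\mathbf d^l$. The derivative in (2) equals $\varphi_{\mathbf w}(\bar{\mathbf x})W_J$, where the Hermite recursion gives

$$W_\emptyset=1,\qquad W_{J\cup\{j\}}=A_jW_J-\sum_{l\in J}V_{jl}W_{J\setminus\{l\}} .$$

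Each draw is therefore one-dimensional, from a Gaussian density times the positive part of a polynomial of degree at most $N$. Its coefficients cost $O(N^22^N)$ operations, which is $d^{o(1)}$ when $N=O(\log d/\log\log d)$.

For $N=1$ we recover the usual sampler, so the new content is $N\ge2$. For $N=2$,

$$F_{k,i}=\varphi_{\mathbf w}(\bar{\mathbf x})\Big(1-\tfrac12\big(A_1^2-V_{11}\big)\Big).$$

This sampler follows the average model, but injects less noise along the time pattern in which the two models disagree.

*Remark* 3.9 (Relaxing the assumption). Three extensions are immediate.

- *Bias.* The proof never uses that $s$ is a score. If the models are centered at another field $\bar s$, the theorem holds with the baseline driven by $\bar s$. A common bias is not removed.
- *Rare regions.* Suppose that the assumption holds only for the restricted errors $e^j\mathbf 1_\Omega$, where $\Omega$ is a fixed set of pairs $(x,t)$. Restriction does not change the density of paths that stay in $\Omega$. The TV bounds thus hold after adding the probability that the baseline leaves $\Omega$.
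- *Local dependence.* Suppose that the coordinates split into $c$ known classes and the assumption holds within each class. Giving each class its own $N$ models restores the assumption, at a total cost of $cN$ models.

### 3.3. Lower Bounds

We now show that the order $N+1$ cannot be improved. For $u\in[0,1]^d$, take $p_0=\mathcal N(\delta u,I_d)$. Let model $j$ be the exact noised score of $\mathcal N(\delta b^j,I_d)$, where the $b_i^j\sim\mathrm{Bernoulli}(u_i)$ are independent.

**Theorem 3.10.** *Consider any VE grid with $T\ge1/2$, $\tau_K=0$ and $h_k\le\tau_{k+1}+1/2$. The errors just defined are centered and $\delta$-bounded, and have independent coordinates. Let $\delta\le\sqrt n$.*

*(a) For every algorithm with unrestricted access to the $N$ models, there is a $u$ for which its output law $\bar q$, averaged over the models, satisfies*

$$\mathrm{TV}\big(\bar q,p_K^{(0)}\big)\ge\frac1{16}\min\Big\{1,\ \sqrt d\,\Big(\frac{\delta}{16\sqrt{N+1}}\Big)^{N+1}\Big\}.$$

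*The same statement holds with $p_0$ in place of $p_K^{(0)}$.*

*(b) For $u=(1/2,\dots,1/2)$, running (1) with the average model $N^{-1}\sum_js^j$ gives*

$$\mathrm{TV}\big(\bar q,p_K^{(0)}\big)\ge\frac18\min\Big\{1,\ \frac{\sqrt d\,\delta^2}{300N}\Big\}.$$

**Corollary 3.11** (Minimax thresholds). *On these grids, consider the minimax TV error over all data distributions and all centered, $\delta$-bounded errors with independent coordinates. Let $d\to\infty$.*

*(a) For fixed $N$, it tends to zero if and only if $\delta=o(d^{-1/(2N+2)})$.*

*(b) For fixed $\delta>0$ and $\epsilon\in(0,1/16)$, the least $N$ that makes it at most $\epsilon$ is $(1+o(1))\log d/\log\log d$. Averaging needs $N=\Omega(\sqrt d)$.*

*Remark* 3.12. Some restriction on the dependence between coordinates is necessary. Suppose that all coordinates of $b^j$ equal one Bernoulli variable. By Pinsker's inequality, the biases $1/2\pm1/(8\sqrt N)$ give model laws within TV distance $1/2$. The target means, however, are at distance of order $\delta\sqrt{d/N}$. Every accurate algorithm then needs $N=\Omega(d\delta^2)$.

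### 3.4. Extension to a Fixed Set of Models

The law $\bar Q$ averages over the models. For fixed models, small total variation is not attainable in general: in the example above it would locate the mean $\delta u$ to within $O(1)$, which takes order $d\delta^2$ observations. Each individual statistic can still be accurate.

To obtain this, draw $B$ initial points and concatenate $B$ runs into one path of $BK$ steps. Apply the polarized sampler to this path, without resetting the running sums between runs.

**Corollary 3.13.** *Suppose that Assumption 3.1 holds with independent coordinates, and that $B:=\lfloor n/(250\delta)^2\rfloor\ge1$. The joint law of the $B$ outputs has $\chi^2$ divergence at most $\exp(d4^{-n})-1$ from $(p_K^{(0)})^{\otimes B}$.*

*Let $\hat q$ be the law, given the models, of a uniformly chosen output. If $4^N\ge d$, then for every fixed $f\in L^2(p_K^{(0)})$,*

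$$\mathbb E\,\Big|\int f\,d\hat q-\int f\,dp_K^{(0)}\Big|\le\frac{500\,\delta}{\sqrt{N+1}}\sqrt{\mathrm{Var}_{p_K^{(0)}}(f)} .$$

*Remark* 3.14. Each draw from $\hat q$ costs at most $B$ runs, and the same models can be reused indefinitely. By contrast, Theorem 3.10(b) gives a fixed event whose probability the averaged sampler misses by at least $1/8$ in expectation, as long as $N\le\sqrt d\,\delta^2/300$.

## 4. Conclusion

We determined how much frozen score error a diffusion sampler can cancel when the error is centered, bounded and independent across coordinates. With $N$ independent models and $\delta\le\sqrt{N+1}$, the minimax distance to the exact-score sampler has the form $\sqrt d\,(\Theta(\delta)/\sqrt{N+1})^{N+1}$, capped at a constant. The upper bound holds for all data and grids. For such errors, the $L^2$ size of the score error greatly overstates what is lost, and averaging needs exponentially more models than necessary.

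**Future Work.** Our results are theoretical, and the constants are too large to predict performance at practical dimensions. It remains to be measured how well the differences between independently trained networks satisfy Assumption 3.1. We do not know whether the factor $d$ in Theorem 3.7(b) is needed, or whether the optimal rate can be reached with arithmetic cost polynomial in $N$. The construction relies on injected noise and does not cover the probability-flow ODE.

## A. Proof of Main Results

*Proof of Lemma 3.4.* The vectors $\mathbf x^j,\bar{\mathbf x}\in\mathbb R^{k+1}$ that define $F_{k+1,i}$ depend only on the models and on $y_0,\dots,y_k$. So $w_k$ enters only as the last entry $w_{k,i}$ of $\mathbf w$. For $(\mathbf x,x')\in\mathbb R^k\times\mathbb R$,

$$\int\varphi_{(\mathbf w,w')}(\mathbf x,x')\,dw'=\varphi_{\mathbf w}(\mathbf x).$$

Differentiate under the integral sign and substitute in (2). The right side does not depend on $x'$, so the last entries of the base point and of the directions drop out. What remains is $F_{k,i}$. $\square$

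*Proof of Theorem 3.5.* Write $\phi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. It is the product of the conditional densities of its $K$ blocks. The factor for block $k$ uses only the blocks of $\Gamma$ with both indices at most $k$. For $\Gamma=I-\mathcal C(\omega)$, these depend only on $y_0,\dots,y_k$, so the sampler is well defined.

Put $\xi_k=\rho_ke(y_k,\tau_k)$, so that $z_k=w_k-\mu_k-\xi_k$. Given $e$, the path density is $\phi_{I-\mathcal C(\omega)}(w-\mu-\xi)$. At a fixed path, $\xi\sim\mathcal N(0,\mathcal C(\omega))$. Averaging over $e$ is a Gaussian convolution and gives $\phi_I(w-\mu)$, the density of $P$. $\square$

The core of Theorem 3.7 is a pathwise estimate for one coordinate. Put $\boldsymbol\mu=(\mu_{l,i})_{l<k}$ and

$$U_{k,i}:=\mathbb E_i\big[F_{k,i}^+\big]\big/\varphi_{\mathbf w}(\boldsymbol\mu),$$

where the path is held fixed in $\mathbb E_i$.

**Lemma A.1.** *Under the hypotheses of Theorem 3.7, fix $i$ and the seeds of the coordinates below $i$. There are functions $S_{k,i}$ of the path such that:*

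1. *$S_{0,i}=1+\kappa^2$, and $S_{k,i}\ge U_{k,i}^2$ on every path;*
2. *$S_{k+1,i}$ depends only on $\omega_k$ and $w_{k,i}$, and its mean over $w_{k,i}\sim\mathcal N(\mu_{k,i},1)$ is $S_{k,i}$.*

*Proof.* Fix $k$ and a path.

**Step 1: reduction to $N$ variables.** Let $\Xi$ be the $k\times N$ matrix with columns $\mathbf x^j-\boldsymbol\mu$. Put $M=\Xi^\top(\mathbf w-\boldsymbol\mu)$ and $G=\Xi^\top\Xi$. The function

$$f(a):=\frac{\varphi_{\mathbf w}(\boldsymbol\mu+\Xi a)}{\varphi_{\mathbf w}(\boldsymbol\mu)}=\exp\Big(a^\top M-\tfrac12a^\top Ga\Big)$$

extends to an entire function on $\mathbb C^N$. Let $a^1,\dots,a^N$ be the standard basis vectors and $\bar a$ their mean. Define

$$R:=\mathcal B_{\bar a}[f](a^1,\dots,a^N),\qquad R^0:=\mathcal B_0[f](a^1,\dots,a^N).$$

By the chain rule,

$$R=\frac{F_{k,i}}{\varphi_{\mathbf w}(\boldsymbol\mu)},\qquad R^0=\frac{\mathcal B_{\boldsymbol\mu}[\varphi_{\mathbf w}](\mathbf x^1,\dots,\mathbf x^N)}{\varphi_{\mathbf w}(\boldsymbol\mu)} .$$

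Each term of $R^0$ with $J\neq\emptyset$ is a fixed multilinear form in distinct columns of $\Xi$. These columns are independent and centered under $\mathbb E_i$. Hence

$$\mathbb E_iR^0=1. \tag{3}$$

**Step 2: the Taylor remainder on a complex ball.** Define a Hermitian norm and two numbers by

$$\|a\|^2=a^*(G+\delta^2I)a,\qquad Z^2=M^\top(G+\delta^2I)^{-1}M,\qquad r^2=\delta^2+\max_jG_{jj}.$$

The ball $\mathbb B=\{a\in\mathbb C^N:\|a\|\le r\}$ contains $0$, $\bar a$ and every $a^j$. By Cauchy–Schwarz,

$$\big|\log|f(a)|\big|\le Z\|a\|+\tfrac12\|a\|^2 . \tag{4}$$

Set

$$\ell=\frac{\sqrt n}{17\delta}\ge2,\qquad\Psi=3r\ell Z+\tfrac92r^2\ell^2,\qquad\eta=2\ell^{-n}\mathrm e^\Psi .$$

For $a,b\in\mathbb B$ and $|\lambda|\le\ell$, we have $\|b+\lambda(a-b)\|\le3r\ell$. By (4), the function $\lambda\mapsto f(b+\lambda(a-b))$ is bounded by $\mathrm e^\Psi$ on this disc. By Cauchy's estimate, its Taylor coefficient of order $m$ has modulus at most $\ell^{-m}\mathrm e^\Psi$. Summing over $m\ge n$, and using (4) once more, gives

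$$|f(a)-T_bf(a)|\le\eta,\qquad \mathrm e^{-\Psi/6}\le|f(a)|\le\mathrm e^{\Psi/6}\qquad(a,b\in\mathbb B). \tag{5}$$

**Step 3: bias and sign.** Apply Lemma B.1 to $\mathcal B_{\bar a}[f]-\mathcal B_0[f]$, whose diagonal is $T_{\bar a}f-T_0f$. By (5),

$$|R-R^0|\le2\eta=4\ell^{-n}\mathrm e^\Psi . \tag{6}$$

Suppose first that $\eta\,\mathrm e^{\Psi/6}<1$. By (5), $T_{\bar a}f$ has no zero in $\mathbb B$. By Lemma B.1, $\mathcal B_{\bar a}[f]$ has no zero in $\mathbb B^N$. It is real on the connected set $(\mathbb B\cap\mathbb R^N)^N$ and equals $f(\bar a)>0$ at $(\bar a,\dots,\bar a)$. Therefore $R>0$.

Suppose instead that $\eta\,\mathrm e^{\Psi/6}\ge1$. Then Lemma B.1 and (5) give $|R|\le\mathrm e^{\Psi/6}+\eta\le2\eta^2\mathrm e^{\Psi/2}$. In both cases, the negative part satisfies

$$R^-\le8\ell^{-2n}\mathrm e^{5\Psi/2}. \tag{7}$$

Let $\bar R_k=\mathbb E_iR$ and $H=\mathbb E_i\mathrm e^{5\Psi/2}\ge1$. Then $U_{k,i}=\bar R_k+\mathbb E_iR^-$. Since $\ell^n\ge4$, equations (3), (6) and (7) give $|U_{k,i}-1|\le6\ell^{-n}H$. Using $U^2=2U-1+(U-1)^2$ and (7), we obtain

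$$U_{k,i}^2\le2\bar R_k-1+52\,\ell^{-2n}H^2 . \tag{8}$$

**Step 4: domination by a martingale.** A Gaussian integral gives

$$\mathcal M_k:=\int_{\mathbb R^N}f(a)\,\mathcal N(0,\delta^{-2}I)(da)=\det(I+G/\delta^2)^{-1/2}\,\mathrm e^{Z^2/2}.$$

Put $Y=\sqrt n\,r/\delta$, so that $r\ell=Y/17$. Then

$$5\Psi=\tfrac{15}{17}YZ+\tfrac{45}{578}Y^2\le\tfrac12(Z^2+Y^2),\qquad\log\det(I+G/\delta^2)\le\frac{\operatorname{tr}G}{\delta^2}\le Y^2-n .$$

Consequently $\mathrm e^{5\Psi}\le\mathcal M_k\,\mathrm e^{Y^2-n/2}$. Bounding the maximum over $j$ by a sum, Assumption 3.1(ii) gives $\mathbb E_i\mathrm e^{Y^2}\le N\mathrm e^{2n}$. Cauchy–Schwarz and $N\le\mathrm e^{n/2}$ now yield

$$H^2\le\mathrm e^{2n}\,\mathbb E_i\mathcal M_k .$$

Since $n\ge2$ and $(125/(17\mathrm e))^4>52$, we have $52(\mathrm e/\ell)^{2n}\le\kappa^2$. By (8), the function

$$S_{k,i}:=2\bar R_k-1+\kappa^2\,\mathbb E_i\mathcal M_k$$

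dominates $U_{k,i}^2$. As $\bar R_0=\mathcal M_0=1$, property 1 holds.

It remains to verify property 2 for each term. For $\bar R_k$ it follows from Lemma 3.4. Fubini's theorem applies there because the derivatives of a Gaussian density are bounded and integrable, and $\Xi$ has moments of all orders.

For $\mathcal M_k$, step $k$ appends to $\Xi$ a row $\xi^\top$ that depends only on the models and $\omega_k$. This multiplies $f(a)$ by

$$\exp\Big(\xi^\top a\,(w_{k,i}-\mu_{k,i})-\tfrac12(\xi^\top a)^2\Big),$$

which has mean one for every real $a$. Tonelli's theorem completes the proof. $\square$

*Proof of Theorem 3.7.* Given the models, the path density of the sampler is $\prod_iq_i$, where

$$q_i=\prod_{k<K}\frac{F_{k+1,i}^+}{\int F_{k+1,i}^+\,dw_{k,i}},$$

and $q_i=0$ on paths where some $F_{k,i}\le0$. By Lemma 3.4, the denominator at step $k$ is at least $F_{k,i}$. The resulting product telescopes, so $q_i\le F_{K,i}^+$. The density of $P$ is the product over $i$ of the factors $\varphi_{\mathbf w}(\boldsymbol\mu)$.

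*(a)* At a fixed path, $q_i$ depends only on the seeds of coordinate $i$. These are independent across $i$, so $d\bar Q/dP\le\prod_iU_{K,i}$.

Under $P$, the coordinates of $w_k$ are independent given $\omega_k$. By Lemma A.1, the product $\prod_iS_{k,i}$ is therefore a nonnegative martingale, and

$$1+\chi^2(\bar Q\,\|\,P)\le\mathbb E_P\prod_iS_{K,i}=(1+\kappa^2)^d .$$

If $d\kappa^2\le1$, then $\chi^2\le2d\kappa^2$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\sqrt d\,\kappa$. Otherwise the TV bound is trivial.

*(b)* Let $Q^{(i)}$ be the path law, averaged over the seeds, when coordinates $1,\dots,i$ follow the polarized rule and the others follow the baseline rule. Then $Q^{(0)}=P$ and $Q^{(d)}=\bar Q$.

Condition on the seeds of the coordinates below $i$. Let $\widetilde P$ and $\widetilde Q$ be the conditional versions of $Q^{(i-1)}$ and $Q^{(i)}$. Their densities differ only in the factor of coordinate $i$, so $d\widetilde Q/d\widetilde P\le U_{K,i}$.

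Under $\widetilde P$ we still have $w_{k,i}\mid\omega_k\sim\mathcal N(\mu_{k,i},1)$, so $S_{k,i}$ is a martingale. Hence $\chi^2(\widetilde Q\,\|\,\widetilde P)\le\kappa^2$ and $\mathrm{TV}(\widetilde Q,\widetilde P)\le\kappa/2$. Average over the conditioned seeds and sum over $i$. $\square$

*Proof of Theorem 3.10.* Put $v_k=1+2\tau_k$. Then $v_k-v_{k+1}=2h_k$, $v_k\le2v_{k+1}$ and $v_K=1$. Let

$$g:=\sum_k\frac{v_k-v_{k+1}}{v_kv_{k+1}}=1-\frac1{v_0}\in\big[\tfrac12,1\big].$$

The score for data $\mathcal N(m,I_d)$ at time $\tau_k$ is $(m-x)/v_k$. So $e_i^j(x,\tau_k)=\delta(b_i^j-u_i)/v_k$. These errors are centered, have independent coordinates, and satisfy $\sum_k\rho_k^2(e_i^j)^2\le\delta^2g\le\delta^2$.

For this score, (1) reads

$$\frac{y_{k+1}-m}{v_{k+1}}=\frac{y_k-m}{v_k}+\frac{\sqrt{2h_k}}{v_{k+1}}z_k .$$

Thus $y_K\sim\mathcal N(gm,\varsigma^2I_d)$, where

$$\varsigma^2=\frac{2T}{v_0^2}+\sum_k\frac{v_k-v_{k+1}}{v_{k+1}^2}\in[g,\,1+g].$$

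After division by $\varsigma$, the target is $\mathcal N(au,I_d)$ with $a=g\delta/\varsigma\in[\delta/3,\delta]$. For the target $p_0$, take $a=\delta$.

*(a)* Let $\pi_0$ and $\pi_1$ be the laws of $X/n$, where $X\sim\mathrm{Binomial}(n,1/2)$ is conditioned to be even and odd respectively. Then

$$\int\psi\,d(\pi_0-\pi_1)=2^{1-n}\sum_{l=0}^n(-1)^l\binom nl\psi(l/n), \tag{9}$$

which vanishes for polynomials $\psi$ of degree at most $N$.

The probability of each outcome $(b_i^1,\dots,b_i^N)$ is such a polynomial in $u_i$. The models therefore have the same law under the priors $u\sim\pi_0^{\otimes d}$ and $u\sim\pi_1^{\otimes d}$, and so does the output of any algorithm.

Under these priors, the targets average to $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$, where $\nu_c=\int\mathcal N(au,1)\,\pi_c(du)$. By convexity and the triangle inequality, some $u$ has error at least $\frac12\mathrm{TV}(\nu_0^{\otimes d},\nu_1^{\otimes d})$.

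Compare the characteristic functions of $\nu_0$ and $\nu_1$ at frequency $\sqrt n$, using (9). Since $a\le\sqrt n$,

$$\mathrm{TV}(\nu_0,\nu_1)\ge\mathrm e^{-n/2}\sin^n\Big(\frac a{2\sqrt n}\Big)\ge\Big(\frac a{\pi\sqrt{\mathrm en}}\Big)^n\ge\Big(\frac\delta{16\sqrt n}\Big)^n .$$

Lemma B.2 gives the claim.

*(b)* The average model is the score for data $\mathcal N(\delta\bar b,I_d)$, where $\bar b=N^{-1}\sum_jb^j$. After centering and scaling, the baseline output is standard Gaussian. Each coordinate of the averaged sampler's output is, independently, a standard Gaussian plus $a/(2N)$ times a sum of $N$ independent signs.

We use $\cos x\le\mathrm e^{-x^2/2}$ on $[0,\pi/2]$ and $a^2/(8N)\le1/4$. The characteristic functions at frequency $1$ then show that the one-dimensional TV distance is at least

$$\frac{1-\cos^N(a/(2N))}{2\sqrt{\mathrm e}}\ge\frac1{2\sqrt{\mathrm e}}\cdot\frac78\cdot\frac{a^2}{8N}\ge\frac{\delta^2}{300N}.$$

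Apply Lemma B.2. $\square$

*Proof of Corollary 3.11.* The class of admissible errors grows with $\delta$, so we may apply Theorem 3.10 with $\min\{\delta,1\}$. Together with Theorem 3.7(a), this gives part (a).

For part (b), note that for any fixed $c>0$,

$$\log\big[\sqrt d\,(c/\sqrt n)^n\big]=\tfrac12(\log d-n\log n)+O(n).$$

Fix $\gamma>0$. This expression tends to $+\infty$ uniformly over $n\le(1-\gamma)\log d/\log\log d$, and to $-\infty$ for $n=\lceil(1+\gamma)\log d/\log\log d\rceil$. The statement about averaging is Theorem 3.10(b). $\square$

*Proof of Corollary 3.13.* The proofs of Lemma 3.4, Lemma A.1 and Theorem 3.7 use only that the true and estimated means at step $k$ are functions of $\omega_k$. They therefore apply to the concatenated path, with all $B$ initial points included in $\omega_0$.

By convexity of the exponential, Assumption 3.1(ii) holds on this path with $\sqrt B\,\delta$ in place of $\delta$. The corresponding $\kappa$ is at most $2^{-n}$, which gives the $\chi^2$ bound.

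If $4^N\ge d$, then $1+\chi^2\le2$. Let $X_1,\dots,X_B$ be the outputs. The integral $\int f\,d\hat q$ is the conditional mean of $B^{-1}\sum_lf(X_l)$ given the models. Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\Big|\int f\,d\hat q-\int f\,dp_K^{(0)}\Big|\le\mathbb E\Big|\frac1B\sum_lf(X_l)-\int f\,dp_K^{(0)}\Big|\le\sqrt{\frac{2\,\mathrm{Var}_{p_K^{(0)}}(f)}B}.$$

Finally, $B\ge n/(2(250\delta)^2)$. $\square$

## B. Useful Lemmas

The first lemma is the case of a ball in Hörmander's (1954) extension of the Grace–Walsh–Szegő theorem. We include its short proof.

**Lemma B.1** (Coincidence on a Hermitian ball). *Let $\mathbb B$ be a closed ball for a Hermitian norm on $\mathbb C^m$. Let $\mathcal B(a^1,\dots,a^N)$ be a symmetric function that is complex affine in each argument, and put $\Pi(a)=\mathcal B(a,\dots,a)$. Then every value of $\mathcal B$ on $\mathbb B^N$ is a value of $\Pi$ on $\mathbb B$.*

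*Proof.* After subtracting a constant, it suffices to show that if $\Pi$ has no zero in $\mathbb B$, then $\mathcal B$ has none in $\mathbb B^N$. The function $\mathcal B(a^1,\cdot)$ is symmetric and affine in its remaining $N-1$ arguments. By induction on $N$, it is thus enough to prove that $\mathcal B(a^1,a,\dots,a)\ne0$ for $a^1,a\in\mathbb B$. This is clear if $a=a^1$.

Otherwise, because the norm is Hermitian, the set

$$\Delta=\{\lambda\in\mathbb C:\ a+\lambda(a^1-a)\in\mathbb B\}$$

is a closed disc $\{|\lambda-\lambda_0|\le\varrho\}$ containing $0$ and $1$. The polynomial $\psi(\lambda)=\Pi(a+\lambda(a^1-a))$ has degree at most $N$ and no zero in $\Delta$. Hence $\psi(\lambda)=\Pi(a)\prod_{l=1}^N(1-\lambda c_l)$, where each $c_l$ lies in

$$\mathcal V=\{c:\ 1-\lambda c\ne0\text{ for all }\lambda\in\Delta\}=\big\{c:\ (\varrho^2-|\lambda_0|^2)|c|^2+2\operatorname{Re}(\lambda_0c)<1\big\}.$$

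The set $\mathcal V$ is convex because $0\in\Delta$, and it omits $1$ because $1\in\Delta$. So the mean of the $c_l$ is not $1$. By symmetry and affinity,

$$\mathcal B(a^1,a,\dots,a)=\psi(0)+\frac{\psi'(0)}N=\Pi(a)\Big(1-\frac1N\sum_lc_l\Big)\neq0.\qquad\square$$

The second lemma is a special case of a bound of Kontorovich (2025), up to the constant.

**Lemma B.2** (Tensorization). *If $\mathrm{TV}(\nu_0,\nu_1)\ge t>0$, then $\mathrm{TV}(\nu_0^{\otimes d},\nu_1^{\otimes d})\ge\frac18\min\{1,\sqrt d\,t\}$.*

*Proof.* We may assume that $t\le x:=d^{-1/2}$. Choose a set $A$ such that $p=\nu_0(A)$ and $q=\nu_1(A)$ satisfy $p-q\ge t$. Replace each observation by a random sign with conditional mean

$$\frac t{p-q}\Big(\mathbf 1_A-\frac{p+q}2\Big)\in[-1,1].$$

The signs have mean $t/2$ under $\nu_0$ and $-t/2$ under $\nu_1$. Their sum $\Sigma$ satisfies

$$\mathbb E\,\mathrm e^{\mathrm ix\Sigma}=\big(\cos x\pm\mathrm i\tfrac t2\sin x\big)^d .$$

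The modulus is at least $\cos^dx\ge1/2$. The argument is $\pm\vartheta$, where $\vartheta=d\arctan(\frac t2\tan x)$. Since $x\le\tan x\le1.56x$, and $\frac\pi4y\le\arctan y\le y$ on $[0,1]$, we have $\frac\pi8\sqrt d\,t\le\vartheta\le0.78$. Thus $\sin\vartheta\ge\sqrt d\,t/4$.

The two means of $\sin(x\Sigma)$ therefore differ by at least $\sqrt d\,t/4$. This difference is at most twice the total variation distance. $\square$
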